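# Compositions of Codifferentiable Mappings: Sharp Estimates and an Infinite Depth Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chain rule for codifferentiable mappings between Banach lattices requires an order boundedness assumption. We study what composition produces without it. If a real function is a composition of $d\ge2$ difference convex mappings through $L_p$ spaces, $1<p<\infty$, then along any segment its derivative has modulus of variation $O(n^{1-1/p}\log^{d-2}n)$. Conversely, a Lipschitz function on an interval whose right derivative obeys such a bound, with any power of the logarithm, is a finite composition. Every additional factor gives new functions. If all order continuous lattices are admitted, two factors suffice on an interval, but in the plane every additional factor again gives new functions. An application to deterministic descent in Hilbert spaces is given.

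**Keywords:** nonsmooth analysis, codifferentiable mappings, convex operators, chain rule, Banach lattices, modulus of variation.

**AMS subject classification:** Primary 49J52; secondary 26A45, 46B42, 90C48.

## 1 Introduction

A class of nonsmooth mappings is useful for calculus if it is stable under composition. In finite dimensions, differences of convex functions have this property [9], and the quasidifferential and codifferential calculus of Dem'yanov and Rubinov [6] rests on it.

Zaffaroni [18] carried codifferentiability over to mappings with values in order complete Banach lattices, such as $L_p$ and $B[0,1]$. In his terminology, $f:X\to Y$ is *Hadamard codifferentiable* at $x$ if
$$f(x+v)-f(x)=S_1(v,1)-S_2(v,1)+o(v),$$
where $S_1,S_2:X\times\mathbb R\to Y$ are continuous and sublinear, and $o(tw)/t\to0$ as $t\to0^+$, $w\to v$.

His chain rule [18, Theorem 2.4] assumes that the codifferential of the outer mapping is order bounded in the space of regular operators. See [5] for its quasidifferential predecessor and [2, 7] for later forms of this calculus. The assumption excludes the norm of $L_p[0,1]$, $1<p<\infty$, as well as the Hilbert transform. The delta-convex mappings of Veselý and Zajíček [15, 17] do compose locally, but they need not include the convex operators; the two notions are compared in [16].

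Two questions therefore arise. Which functions does unrestricted composition generate? And could one restore the chain rule by allowing approximations that are themselves compositions of some fixed number of difference convex mappings? Call the least number of factors the *depth* of a function. We prove the following.

- **Estimate.** Over $L_p$ spaces, $1<p<\infty$, each factor after the first multiplies the $p$-variation of the derivative, taken over $n$ intervals, by at most a constant times $\log n$. This rate is attained at every depth (Corollary 2.3, Remark 2.5).
- **Characterization.** The real functions of finite depth on an interval are described intrinsically, and every depth occurs (Theorem 2.7). This identifies the directional derivatives of all real valued compositions of Hadamard codifferentiable mappings that start from $\mathbb R^2$ and pass through $L_p$ spaces (Theorem 2.9).
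- **Other lattices.** Over the class of all order continuous lattices, depth two suffices on an interval, but every depth occurs in the plane (Theorems 3.2 and 3.3).

Thus the second question has a negative answer in both settings. We do not characterize finite depth for general functions of several variables.

The closest earlier description known to us is that of differences of semiconvex functions on the line by Kryštof and Zajíček [13]. Several of our tools are classical. The upper estimate adapts the dyadic argument of Rademacher and Menshov, and the use of the Hilbert transform for the lower one is suggested by the triangular projection [14]. Monotone changes of variable come from the theory of $p$-variation [4], and envelopes of smooth minorants from that of semiconvex functions [8]. Lemma 3.1 uses an idea from James's theory of super-reflexivity [10].

Section 2 deals with $L_p$ spaces and Section 3 with order continuous lattices. Section 4 applies the estimate to the computation of approximately stationary points.

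We end this section with notation and standard facts. The spaces $X,Y$ are Banach spaces, and $Z$ is a Banach lattice with order continuous norm. An *$L_p$ space* is $L_p(\mu)$ for any measure $\mu$, and $1/p+1/p'=1$. A mapping into $Z$ is *difference convex* (DC) if it is the difference of two continuous convex mappings defined on the whole space. It is *of codifferential type* if it has the form $y\mapsto S_1(y,1)-S_2(y,1)$ with $S_1,S_2$ as above.

A continuous convex $G:Y\to Z$ is locally Lipschitz. Its directional derivative $G'(y;v)$ exists in norm, is sublinear in $v$, and satisfies
$$G(y)-G(y-v)\le G'(y;v)\le G(y+v)-G(y).\tag{1.1}$$
Let $y'=y+\tau m$ with $\tau>0$, and let $G$ be $L$-Lipschitz near $y$ and near $y'$. Convexity gives $G'(y;m)\le G'(y';m)$. Hence, for all $v,v'$,
$$\big\|\big(G'(y;v)-G'(y';v')\big)^+\big\|\le L\big(\|v-m\|+\|v'-m\|\big).\tag{1.2}$$
Directional derivatives of locally Lipschitz mappings obey the chain rule. For curves, a prime denotes the right derivative. The slope of a chord lies in the closed convex hull of the right derivatives taken along the way.

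We write $\operatorname{osc}(u,A)$ for the diameter of $u(A)$. For $u:[0,1)\to Y$ put
$$V_q(u,n)=\sup_{t_0\le\dots\le t_n}\Big(\sum_{i=1}^n\|u(t_i)-u(t_{i-1})\|^q\Big)^{1/q}.$$
Up to a factor $2$, $V_1$ is Chanturiya's modulus of variation [3]. Since $V_q(u,2n)\le2V_q(u,n)$, any $n$ nonoverlapping intervals $I_i$ satisfy
$$\Big(\sum_i\operatorname{osc}(u,I_i)^q\Big)^{1/q}\le2V_q(u,n).\tag{1.3}$$
The letters $c,C$ denote positive constants that may change from line to line.

## 2 Compositions through $L_p$ Spaces

Throughout this section $1<p<\infty$.

**Definition 2.1** *A mapping $f$ on a subset of $X$ has* depth at most $d$ *over a class of Banach lattices if it is the restriction of $f_d\circ\dots\circ f_1$, where each $f_i:Y_{i-1}\to Y_i$ is DC, $Y_0=X$, and $Y_1,\dots,Y_{d-1}$ belong to the class. Its* depth *is the least such $d$.*

The next estimate holds without any order boundedness.

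**Theorem 2.2** *Let $\gamma:[0,1]\to Y$ be Lipschitz, with right derivative $u$ on $[0,1)$ and $\|u\|\le M$. Let $G:Y\to Z$ be convex and $L$-Lipschitz near each point of the curve, and put $w=(G\circ\gamma)'$.*

(i) *If $Z$ is an $L_p$ space and $n=2^J$, then $V_p(w,n)\le2LM+(8J+4)L\,V_p(u,n)$.*

(ii) *If $Z$ is an $L_1$ space, in particular if $Z=\mathbb R$, then $V_1(w,n)\le2LM+8L\,V_1(u,n)$.*

**Proof.** We have $w(t)=G'(\gamma(t);u(t))$ and $\|w\|\le LM$. For $I=[s,t]$ write $\Delta_I=w(t)-w(s)$. Applying (1.2) with $m$ the slope of the chord of $\gamma$ over $I$ gives
$$\|\Delta_I^-\|\le2L\operatorname{osc}(u,I).\tag{2.1}$$

(i) Fix $t_0\le\dots\le t_n$. Let $\mathcal D_j$ consist of the $2^j$ intervals between consecutive points of the sequence $t_0,t_{n/2^j},t_{2n/2^j},\dots,t_n$. Put
$$a_j=\Big(\sum_{I\in\mathcal D_j}\|\Delta_I^+\|^p\Big)^{1/p},\qquad b_j=\Big(\sum_{I\in\mathcal D_j}\|\Delta_I^-\|^p\Big)^{1/p}.$$
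Then $a_0\le2LM$, and $b_j\le4LV_p(u,n)$ by (2.1) and (1.3).

If $I\in\mathcal D_j$ splits into $I',I''\in\mathcal D_{j+1}$, then
$$\Delta_{I'}^++\Delta_{I''}^+=\Delta_I+\Delta_{I'}^-+\Delta_{I''}^-.$$
Positive elements of $L_p$ satisfy $\|y\|^p+\|z\|^p\le\|y+z\|^p$. Therefore
$$\|\Delta_{I'}^+\|^p+\|\Delta_{I''}^+\|^p\le\big(\|\Delta_I^+\|+\|\Delta_{I'}^-\|+\|\Delta_{I''}^-\|\big)^p.$$
Minkowski's inequality yields $a_{j+1}\le a_j+2b_{j+1}$. The quantity to be estimated is at most $a_J+b_J$, and (i) follows.

(ii) Use the identity $\sum_I|\Delta_I|=w(t_n)-w(t_0)+2\sum_I\Delta_I^-$ over the $n$ intervals, together with (2.1) and (1.3). $\square$

**Corollary 2.3** *Let $f$ have depth at most $d$ over $L_p$ spaces, and let $f'$ be its derivative along a segment. For $n\ge2$:*

(i) *if $f$ takes values in an $L_p$ space, then $V_p(f',n)\le C\log^{d-1}n$;*

(ii) *if $f$ is real valued and $d\ge2$, then $V_1(f',n)\le Cn^{1-1/p}\log^{d-2}n$.*

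*If the segment is traversed at unit speed and all convex parts of the factors are $L$-Lipschitz, then $C$ depends only on $p,d,L$.*

**Proof.** A segment has constant derivative. Apply Theorem 2.2(i) successively to both convex parts of each factor. For a real valued last factor use Theorem 2.2(ii) and $V_1(u,n)\le n^{1-1/p}V_p(u,n)$. $\square$

We now construct curves that attain these bounds. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $H$ be the conjugation operator. It is bounded on $L_p(\mathbb T)$, commutes with translations and anticommutes with reflection. Moreover $H(\operatorname{Im}F)=-\operatorname{Re}F$ for $F$ in the Hardy space $H^p$ with $F(0)=0$ [20].

**Lemma 2.4** *For each integer $m\ge0$ there are an odd $K_m\in L_p(\mathbb T)$ and $c,\rho_0>0$ with the following properties.*

(i) *$K_m(x)\ge c\log^m(1/x)$ for $0<x\le2\rho_0$.*

(ii) *For every nondecreasing $\sigma:[0,1)\to[0,\rho_0]$, put*
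$$\gamma_m(t)=\int_0^tK_m(\sigma(r)-\cdot)\,dr.$$
*Then $t\mapsto(t,\gamma_m(t))$ has depth at most $m+1$ over $L_p$ spaces, with factors of codifferential type.*

**Proof.** The function $\Lambda(z)=\log\frac{1+z}{1-z}$ belongs to all $H^q$, $q<\infty$, and vanishes at $0$. Its boundary values are $a(x)+\frac{i\pi}2\chi(x)$, where
$$a(x)=\log|\cot(x/2)|,\qquad\chi(x)=\operatorname{sign}\sin x.$$
Put $Q_0=1$. Given a real polynomial $Q_{j-1}$ of degree $j-1$, choose the real polynomial $R$ of degree $j$ with $R(0)=0$ and
$$\operatorname{Im}R(a+i\pi/2)=Q_{j-1}(a)\quad(a\in\mathbb R).$$
Put $Q_j(a)=\operatorname{Re}R(a+i\pi/2)$. Then $Q_j$ has degree $j$ and positive leading coefficient.

Define $K_j=\chi\,Q_j(a)$. The boundary values of $R(\Lambda)$ are $Q_j(a)+iK_{j-1}$, so
$$H\big[K_{j-1}(\tau-\cdot)\big]=Q_j\big(a(\tau-\cdot)\big).\tag{2.2}$$
Choose $\rho_0<1/4$ so small that (i) holds and each $Q_j(a(x))$, $j\le m$, has constant sign on $0<|x|\le\rho_0$ and on $0<|x-\pi|\le\rho_0$.

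For $0\le j\le m$ put
$$y_j(t)=\int_0^tQ_j\big(a(\sigma(r)-\cdot)\big)\,dr.$$
Then $y_0(t)$ is the constant function $t$, and $y_j=H\gamma_{j-1}$ for $j\ge1$ by (2.2). It suffices to obtain $\gamma_j$ from $y_j$ by one mapping of codifferential type, since the linear mapping $H$ is absorbed in that factor and $t$ is carried along unchanged.

Let $E=[0,\rho_0]\cup(\pi+[0,\rho_0])$. If $\zeta\notin E$, then $\chi(\sigma(r)-\zeta)$ does not depend on $r$. So $\gamma_j(t)(\zeta)=\kappa(\zeta)y_j(t)(\zeta)$ with $\kappa(\zeta)=\pm1$.

For almost every $\zeta\in E$, the function $r\mapsto\chi(\sigma(r)-\zeta)$ changes sign at most once, at the time $r_\zeta\in[0,1]$ when $\sigma$ passes $\zeta$ modulo $\pi$. Also $Q_j(a(\sigma(r)-\zeta))$ keeps its sign, so $y_j(t)(\zeta)$ is monotone in $t$. With $b(\zeta)=y_j(r_\zeta)(\zeta)$ we obtain
$$\gamma_j(t)(\zeta)=\kappa(\zeta)\big(|y_j(t)(\zeta)-b(\zeta)|-|b(\zeta)|\big),$$
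where $\kappa=\pm1$ is constant on each arc of $E$. The function $b$ lies in $L_p(E)$, since $|b|\le\int_0^1|Q_j(a(\sigma(r)-\cdot))|\,dr$.

The operator equal to $|y-sb|-s|b|$ on $E$ and to $y$ elsewhere is continuous and sublinear in $(y,s)$. Splitting $\mathbb T$ according to the sign of $\kappa$ gives the required factor. $\square$

**Remark 2.5** Take $\sigma(t)=\rho_0t$. Since $K_m$ is odd, Lemma 2.4(i) gives $\|K_m(\cdot+h)-K_m\|_p\ge ch^{1/p}\log^m(1/h)$ for small $h>0$. Hence $V_p(\gamma_m',n)\ge c\log^mn$, and Corollary 2.3(i) is sharp for every $d$.

For real $k$ put $\omega_k(h)=h^{1/p}\log^k(e/h)$ on $(0,1]$, and $\omega_k(0)=0$.

**Lemma 2.6** *Let $f:[0,1]\to\mathbb R$ be Lipschitz with right derivative $u$ on $[0,1)$. Suppose that, for some nondecreasing $\sigma:[0,1)\to[0,1]$,*
$$|u(t)-u(s)|\le C\omega_k(\sigma(t)-\sigma(s))\qquad(s<t).$$
*If $d\ge2$ and $k<d-2-1/p'$, then $f$ has depth at most $d$ over $L_p$ spaces, with factors of codifferential type.*

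**Proof.** Put $m=d-2$ and $\beta=m-k>1/p'$. Define
$$\varphi(y)=|y|^{-1/p'}\log^{-\beta}(1/|y|)\quad\text{for }0<|y|\le\rho,$$
and $\varphi=0$ elsewhere on $\mathbb T$. Then $\varphi\in L_{p'}$. Choose $\rho\le\rho_0$ so small that $\varphi$ decreases on $(0,\rho]$ and $\varphi(x/2)\ge(1+c)\varphi(x)$ there. Replacing $\sigma$ by $\rho\sigma$ only changes the constant in the hypothesis.

The function $\psi=\varphi*K_m$ is odd. For $0<x\le\rho$,
$$\psi(x)=\int_0^{2\rho}K_m(y)\big[\varphi(x-y)-\varphi(x+y)\big]\,dy,$$
and the integrand is nonnegative. Keeping only $y\le x$, we get
$$\psi(x)\ge c\log^m(1/x)\Big(\int_0^x\varphi-\int_x^{2x}\varphi\Big)\ge c\log^m(1/x)\,x\varphi(x)\ge c\,\omega_k(x).$$

Let $\lambda_s=\varphi(\cdot-\sigma(s))$. These functionals are bounded in $L_{p'}$, and
$$\langle\lambda_s,\gamma_m(t)-\gamma_m(s)\rangle=\int_s^t\psi(\sigma(r)-\sigma(s))\,dr\ge c\,\Big|\int_s^t\omega_k(|\sigma(r)-\sigma(s)|)\,dr\Big|.\tag{2.3}$$
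For $B$ large enough it follows that
$$f(t)\ge f(s)+u(s)(t-s)-B\langle\lambda_s,\gamma_m(t)-\gamma_m(s)\rangle,$$
with equality at $t=s$. Hence $f(t)=g(t,\gamma_m(t))$, where
$$g(t,y)=\sup_{0\le s<1}\big\{f(s)+u(s)(t-s)-B\langle\lambda_s,y-\gamma_m(s)\rangle\big\}.$$
The function $g$ is a supremum of affine functions with bounded coefficients, so it is of codifferential type. Lemma 2.4 completes the proof. $\square$

**Theorem 2.7** *Let $1<p<\infty$, and take depth over $L_p$ spaces.*

(i) *A function $f:[0,1]\to\mathbb R$ has finite depth if and only if it is Lipschitz, is right differentiable on $[0,1)$, and for some $k\in\mathbb R$*
$$V_1(f',n)=O\big(n^{1-1/p}\log^kn\big).\tag{2.4}$$

(ii) *Let $d\ge2$. Depth at most $d$ implies (2.4) with $k=d-2$. For Lipschitz, right differentiable $f$, (2.4) with some $k<d-3$ implies depth at most $d$.*

(iii) *For every $d\ge2$ there is a $\mathcal C^1$ function on $[0,1]$ of depth exactly $d$.*

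**Proof.** Necessity in (i) and (ii) is Corollary 2.3. For sufficiency put $u=f'$, and assume $|u|\le1/2$ and $k<d-3$.

For $j\ge1$ let $N_j(t)$ be the largest number of nonoverlapping intervals in $[0,t]$ across each of which $u$ changes by more than $2^{-j}$. By (1.3), $N=N_j(t)$ satisfies $2^{-j}N\le2V_1(u,N)$. Then (2.4) gives $N_j(t)\le C2^{jp}j^{kp}$.

Fix $\delta>0$ with $k+1+\delta/p<d-2$ and define
$$\sigma(t)=c\sum_{j\ge1}2^{-jp}j^{-kp-1-\delta}N_j(t),$$
with $c$ so small that $\sigma\le1$. If $s<t$ and $2^{-j}<|u(t)-u(s)|\le2^{1-j}$, then $N_j(t)\ge N_j(s)+1$. So $\sigma(t)-\sigma(s)\ge c2^{-jp}j^{-kp-1-\delta}$, which yields
$$|u(t)-u(s)|\le C\omega_{k'}(\sigma(t)-\sigma(s)),\qquad k'=k+(1+\delta)/p.$$
Since $k'<d-2-1/p'$, Lemma 2.6 applies. This proves (i) and (ii).

(iii) Choose $k$ with $d-3<k<d-2-1/p'$, and let $f$ be a primitive of
$$u(t)=\sum_{j\ge1}\omega_k(2^{-j})\cos(2^j\pi t).$$
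Splitting the sum at $2^{-j}\approx|t-s|$ gives $|u(t)-u(s)|\le C\omega_k(|t-s|)$. So $f$ has depth at most $d$ by Lemma 2.6.

For $n=2^j$, subtract a constant from $u$ on each period of $\cos(n\pi t)$ and use (1.3):
$$\tfrac12\omega_k(1/n)=\int_0^1u(t)\cos(n\pi t)\,dt\le\frac4nV_1(u,n).$$
Thus $V_1(u,n)\ge cn^{1-1/p}\log^kn$ for these $n$. If $d\ge3$, this excludes depth $d-1$ by (ii). If $d=2$, it shows that $u$ has unbounded variation, so $f$ is not DC. $\square$

**Remark 2.8** Both endpoints of the scale behave differently. Over $L_1$ spaces, Theorem 2.2(ii) shows that real functions of finite depth on $[0,1]$ are DC. Over $B[0,1]$, every $L$-Lipschitz $f$ on $[0,1]$ has depth at most two: compose the convex mapping $t\mapsto(L|t-s|-f(s))_{s}$ with $y\mapsto\sup_s(-y_s)$.

We return to codifferentiability at a point. Let $\mathcal Q_d$ be the set of directional derivatives at $0$ of functions $f_d\circ\dots\circ f_1:\mathbb R^2\to\mathbb R$, where the intermediate spaces are $L_p$ spaces and each $f_i$ is Hadamard codifferentiable at the relevant point. Thus $\mathcal Q_1$ consists of the differences of sublinear functions.

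**Theorem 2.9** *Let $1<p<\infty$. The sets $\mathcal Q_1\subset\mathcal Q_2\subset\cdots$ are all different. Their union consists of the positively homogeneous functions $h$ whose restrictions to the four sides of the square $|x|+|y|=1$ satisfy the condition of Theorem 2.7(i).*

**Proof.** The Hadamard derivative of each $f_i$ is the directional derivative at $0$ of a mapping of codifferential type. It is therefore a difference of continuous sublinear mappings. Conversely, such a difference is Hadamard codifferentiable at $0$. By the chain rule, $\mathcal Q_d$ is exactly the set of compositions of $d$ such differences. In particular, its members have depth at most $d$ on every segment.

Suppose $f:[0,1]\to\mathbb R$ is a composition of $d$ mappings $S_1(\cdot,1)-S_2(\cdot,1)$. Replace each by $(y,r)\mapsto(S_1(y,r)-S_2(y,r),r)$, omitting the second component in the last factor. We obtain $h\in\mathcal Q_d$ with $h(t,1)=f(t)$. Applied to the functions in Theorem 2.7(iii), this gives $\mathcal Q_d\ne\mathcal Q_{d-1}$.

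Now let $h$ satisfy the stated condition. By the proof of Theorem 2.7 and the preceding paragraph, after a linear change of variables, $h$ agrees on each closed quadrant with a member of some $\mathcal Q_d$. The union of the $\mathcal Q_d$ is a vector space, stable under piecewise linear homogeneous substitutions. It therefore contains
$$h(x,y)=\sum_{\alpha,\beta=\pm1}h\big(\alpha(\alpha x)^+,\beta(\beta y)^+\big)-\sum_{\alpha=\pm1}\big[h(\alpha,0)(\alpha x)^++h(0,\alpha)(\alpha y)^+\big].\qquad\square$$

## 3 Compositions through Order Continuous Lattices

One might hope to shorten a composition by changing the lattices. We show that this works on an interval and fails in the plane.

For $F$ defined on $\mathbb R^2$, write $\partial_2F(z)=F'(z;(0,1))$. Nonempty convex sets $A_1,\dots,A_N$ form an *$\eta$-stack* if $z'-z$ lies in the convex cone
$$C_\eta=\{(x,y):y>0,\ |x|\le\eta y\}$$
whenever $z\in A_i$, $z'\in A_j$ and $i<j$.

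**Lemma 3.1** *Let $F:\mathbb R^2\to Y$ be locally Lipschitz and directionally differentiable, and let $G=G_1-G_2:Y\to Z$ be DC. Let $A$ be bounded and convex. Suppose that $F$ is $M$-Lipschitz near each point of $A$, and that $(G_1,G_2)$ is $L$-Lipschitz, for the sum norm, near each point of $F(A)$.*

*If $\operatorname{osc}(\partial_2F,A)\le\varepsilon$, there is $N$ such that every $(\varepsilon/M)$-stack of $N$ subsets of $A$ has a member $A_i$ with*
$$\operatorname{osc}(\partial_2(G\circ F),A_i)\le24L\varepsilon.$$
*If $Z=\mathbb R$, then $N$ can be chosen depending only on $M/\varepsilon$.*

**Proof.** Passing to $(G_1,G_2):Y\to Z\times Z$, we may assume that $G$ is convex. Fix $v\in\partial_2F(A)$ and put $W(z)=G'(F(z);v)$. On $A$, $W$ differs from $\partial_2(G\circ F)$ by at most $L\varepsilon$.

Let $z\in A_i$ and $z'\in A_j$ with $i<j$, and write $z'-z=\tau(\theta,1)$, $|\theta|\le\varepsilon/M$. Along this segment $F'(\cdot\,;(\theta,1))$ stays within $2\varepsilon$ of $v$. Hence so does $(F(z')-F(z))/\tau$, and (1.2) gives
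$$\|(W(z)-W(z'))^+\|\le4L\varepsilon.\tag{3.1}$$

By (1.1), $|W|$ is dominated by the elements of a relatively compact set. A finite net for that set provides $b\ge0$ such that $\widetilde W=(W\wedge b)\vee(-b)$ is within $L\varepsilon$ of $W$ on $A$. Inequality (3.1) persists for $\widetilde W$.

Order continuity gives a positive functional $\lambda$ with $\|y\|\le L\varepsilon+\lambda(|y|)$ whenever $|y|\le2b$ [1, Theorem 4.18]. Represent the ideal generated by $b$ as a space of continuous functions on a compact set. Then $\lambda$ becomes a finite measure, and the Cauchy–Schwarz inequality gives a Hilbertian seminorm $|\cdot|_2$ with
$$\|y\|\le L\varepsilon+|y|_2\qquad(|y|\le2b).$$
Let $R$ bound this seminorm on $[-b,b]$. If the original $Z$ is $\mathbb R$, take instead $\widetilde W=W$ and a multiple of the Euclidean norm, so that $R\le2LM$.

Let $N=3^q$ with $q>4R^2/(L\varepsilon)^2+1$, and choose $w_i\in\widetilde W(A_i)$. For a block $I$ of consecutive indices, let $w_I$ minimize $|\cdot|_2$ on the convex hull of $\{w_i:i\in I\}$. For $J\subset I$,
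$$|w_J-w_I|_2^2\le|w_J|_2^2-|w_I|_2^2.$$
Start with all indices. Replace $I$ by its first or last third $J$ whenever the right side exceeds $(L\varepsilon/2)^2$. This can happen at most $4R^2/(L\varepsilon)^2$ times.

When the process stops, the points $w_-,w_+$ associated with the first and last thirds satisfy $\|w_+-w_-\|\le2L\varepsilon$. Take $i$ in the middle third and $z\in A_i$. Averaging (3.1) gives
$$\|(w_--\widetilde W(z))^+\|\le4L\varepsilon,\qquad\|(\widetilde W(z)-w_+)^+\|\le4L\varepsilon.$$
Thus $\|\widetilde W(z)-w_-\|\le10L\varepsilon$, and $\partial_2(G\circ F)(z)$ is within $12L\varepsilon$ of $w_-$. $\square$

A function on an interval is *regulated* if all its one-sided limits exist, including those at the endpoints. By [13], the class in the next theorem is also, locally, that of differences of semiconvex functions with general modulus.

**Theorem 3.2** *A function $f:[0,1]\to\mathbb R$ has finite depth over order continuous Banach lattices if and only if it is Lipschitz and has a regulated right derivative on $[0,1)$. In that case it is a composition of two convex mappings through a reflexive lattice.*

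**Proof.** Suppose that a curve $F$ has regulated derivative, while $(G\circ F)'$ lacks a one-sided limit at some point. On that side there are infinitely many disjoint intervals, converging to the point, on which $(G\circ F)'$ oscillates by a fixed amount. Near the point, on the same side, $F'$ has arbitrarily small oscillation. This contradicts Lemma 3.1 applied to $(x,y)\mapsto F(y)$. Necessity follows by induction on the number of factors.

Conversely, a regulated function is a uniform limit of step functions. So $f=f(0)+\sum_jh_j$, where $h_j$ is piecewise affine with $N_j$ pieces, $h_j(0)=0$, and $h_j$ has Lipschitz constant at most $L_j=C4^{-j}$.

Extend the $i$-th piece of $h_j$ to $\mathbb R$ with slope $L_j$ on its left and $-L_j$ on its right. This gives concave functions $h_{ji}$ with $h_j=\max_ih_{ji}$ on $[0,1]$. Then $f$ is the composition of the Lipschitz convex mappings
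$$t\mapsto(-2^jh_{ji}(t))\in\Big(\bigoplus_j\ell_\infty^{N_j}\Big)_2,\qquad y\mapsto f(0)+\sum_j2^{-j}\max_i(-y_{ji}).\qquad\square$$

**Theorem 3.3** *For every $m\ge1$ there is a compactly supported function $\phi_m:\mathbb R^2\to\mathbb R$ that is a composition of $m+2$ Lipschitz convex mappings through reflexive lattices, but is not a composition of $m+1$ DC mappings through any order continuous lattices.*

**Proof.** Given $\phi$, say that a bounded convex set $A$ has *rank $0$* if $\operatorname{osc}(\partial_2\phi,A)\ge1$. Say that it has *rank $m+1$* if, for all $N$ and $\eta>0$, it contains an $\eta$-stack of $N$ sets of rank $m$.

*Step 1. If some set has rank $m\ge1$, then $\phi$ does not have depth at most $m+1$.*

Suppose $\phi=f_{m+1}\circ\dots\circ f_1$. Put $F_i=f_i\circ\dots\circ f_1$, with $F_0$ the identity. Let $L,M\ge1$ serve in Lemma 3.1 for all factors on the given set. Choose $\varepsilon_0>0$ so that $\varepsilon_i=(24L)^i\varepsilon_0$ satisfies $\varepsilon_{m+1}<1$.

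Since $\partial_2F_0$ is constant, $m-1$ applications of Lemma 3.1 give a set $A$ of rank $1$ with $\operatorname{osc}(\partial_2F_{m-1},A)\le\varepsilon_{m-1}$. Let $N$ be the number supplied by the lemma for $F_{m-1}$, $f_m$ and $A$. Let $N'$ be the number for the real valued factor $f_{m+1}$ and the tolerance $\varepsilon_m$; it does not depend on the set.

Choose in $A$ an $(\varepsilon_0/M)$-stack of $NN'$ sets of rank $0$. The convex hulls of consecutive groups of $N'$ members again form a stack. On one of these hulls, $\partial_2F_m$ has oscillation at most $\varepsilon_m$. On one member of that group, $\partial_2\phi$ then has oscillation at most $\varepsilon_{m+1}<1$. This contradicts rank $0$.

*Step 2. An auxiliary convex mapping.*

For $k\ge1$ put $x_k=2^{-k}$, $h_k=x_k^2/8$ and
$$l_k(x,y)=y+2x_kx-x_k^2.$$
The strips $\Sigma_k=\{|x-x_k|\le x_k/8\}$ are disjoint. On $\Sigma_k$, for $j\ne k$,
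$$l_k-l_j=(x-x_j)^2-(x-x_k)^2\ge h_k.$$

Let $r_k$ be the Rademacher functions and define
$$P(z)=\sup\big(\{0\}\cup\{l_k(z):r_k=1\}\big)\in L_2[0,1].$$
The mapping $P$ is convex and Lipschitz. Let $P_k$ be the same supremum with the index $k$ omitted. By independence,
$$b_k(z):=2\int r_kP(z)=\int\big(l_k(z)-P_k(z)\big)^+.$$
On $\Sigma_k$ we have $0\le P_k\le(l_k-h_k)^+$. Therefore, on $\Sigma_k$,
$$b_k=l_k^+\ \text{ if }l_k\le h_k,\qquad b_k\ge h_k\ \text{ if }l_k\ge h_k.\tag{3.2}$$

*Step 3. The functions.*

Let $Q=[-1,1]^2$. Start with $\phi_0(x,y)=(1-|x|-|y|)^+$, a composition of two Lipschitz convex functions, for which $Q$ has rank $0$. Suppose $\phi_m\ge0$ vanishes outside $Q$ and that $Q$ has rank $m$ for it.

For $1\le j\le k$ put $y_{kj}=jh_k/(k+1)$ and
$$\alpha_{kj}(x,y)=\rho_k^{-1}\big(x_k(x-x_k),\ l_k(x,y)-y_{kj}\big),\qquad Q_{kj}=\alpha_{kj}^{-1}(Q).$$
As $\rho_k\to0$, these parallelograms shrink to distinct points of the line $x=x_k$, ordered by $j$. Choose $\rho_k\le2^{-k}$ so small that $Q_{k1},\dots,Q_{kk}$ lie in $Q\cap\Sigma_k\cap\{0<l_k<h_k\}$ and form a $(1/k)$-stack. Define
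$$\phi_{m+1}=\sup_{k,j}\ \rho_k\,\phi_m\circ\alpha_{kj}.$$

This function is nonnegative, vanishes outside $Q$, and agrees with $\rho_k\phi_m\circ\alpha_{kj}$ near $Q_{kj}$. Hence $\partial_2\phi_{m+1}=(\partial_2\phi_m)\circ\alpha_{kj}$ on $Q_{kj}$. For any $\eta>0$, the linear part of $\alpha_{kj}^{-1}$ maps $C_{\eta'}$ into $C_\eta$ once $\eta'$ is small enough. So each $Q_{kj}$ has rank $m$ for $\phi_{m+1}$, and $Q$ has rank $m+1$.

*Step 4. The depth increases by at most one.*

For a Banach space $Y$, let $\widehat Y$ be the space of arrays $(y_{kj})_{j\le k}$ with norm $(\sum_k\max_j\|y_{kj}\|^2)^{1/2}$. It is a reflexive lattice if $Y$ is. A Lipschitz convex $G:Y\to Z$ induces the Lipschitz convex mapping
$$\widehat G(y)=\big(\rho_kG(y_{kj}/\rho_k)\big)_{kj}$$
from $\widehat Y$ to $\widehat Z$. By Bessel's inequality,
$$T(x,w)=\Big(x_k(x-x_k),\ 2\int r_kw-y_{kj}\Big)_{kj}$$
is a continuous affine mapping from $\mathbb R\times L_2$ to $\widehat{\mathbb R^2}$.

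By (3.2), replacing $l_k$ by $b_k$ in $\alpha_{kj}$ does not change $\phi_m\circ\alpha_{kj}$. So if $\phi_m=G_{m+2}\circ\dots\circ G_1$, then $\phi_{m+1}$ is the composition, in this order, of the $m+3$ Lipschitz convex mappings
$$(x,y)\mapsto(x,P(x,y)),\qquad\widehat G_1\circ T,\qquad\widehat G_2,\ \dots,\ \widehat G_{m+1},\qquad y\mapsto\sup_{k,j}\widehat G_{m+2}(y)_{kj}.$$
Steps 1 and 3 finish the proof. $\square$

**Remark 3.4** Depth two occurs as well, by Theorem 2.7(iii). All factors above are of codifferential type, since $\rho\,S(y/\rho,1)=S(y,\rho)$ for sublinear $S$. The homogenization in Theorem 2.9 therefore gives, for each $d\ge2$, a composition of $d$ codifferentiable mappings from $\mathbb R^3$ to $\mathbb R$ through reflexive lattices whose directional derivative at $0$ cannot be produced by $d-1$ Hadamard codifferentiable mappings through order continuous lattices.

## 4 Approximate Optimality Conditions

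Consider the problem in [18] of minimizing a vector objective $F$ subject to $g\le0$, where $F$ and $g$ take values in $L_p$ spaces. If $F$ and $g$ have finite depth, so has each penalized scalarization $\theta\circ F+c\|g^+\|$. Although such a function need not be codifferentiable, Corollary 2.3 gives enough control to compute approximately stationary points.

Let $X$ be a Hilbert space and $\partial f$ the Clarke subdifferential. Put
$$\partial_\delta f(x)=\operatorname{co}\bigcup_{\|y-x\|\le\delta}\partial f(y).$$
Given $x$ and a unit vector $v$, an *oracle call* returns $f(x)$ and some $\xi\in\partial f(x)$ with $\langle\xi,v\rangle=f'(x;v)$. Such a $\xi$ exists because $f'(x;v)$ lies between the minimum and the maximum of $\langle\partial f(x),v\rangle$.

For general Lipschitz functions, deterministic first order methods admit no dimension-free bound for making $\operatorname{dist}(0,\partial_\delta f(x))$ small [11]. Kong and Lewis [12] obtained one, with this oracle, for functions that are DC along segments, using a deterministic version of the method in [19]. We use their scheme. The new ingredient is the bound on the line search.

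**Theorem 4.1** *Let $1<p<\infty$ and $d\ge2$. Let $f:X\to\mathbb R$ be a composition of $d$ DC mappings through $L_p$ spaces, with all convex parts $L$-Lipschitz. Suppose $\Delta=f(x_0)-\inf f<\infty$. For $\delta>0$ and $0<\varepsilon<1/2$, a deterministic method finds $x$ with $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$ in at most*
$$C\Big(1+\frac{\Delta}{\delta\varepsilon}\Big)\varepsilon^{-p-2}\log^{p(d-2)+1}(1/\varepsilon)$$
*oracle calls, where $C$ depends only on $p,d,L$.*

**Proof.** The function $f$ is $M$-Lipschitz with $M=\max\{1,(2L)^d\}$. At the current point $x$, keep a vector $\xi\in\partial_\delta f(x)$, initially any subgradient at $x$. Stop if $\|\xi\|\le\varepsilon$. Otherwise put $v=-\xi/\|\xi\|$.

If $f(x+\delta v)\le f(x)-\delta\varepsilon/4$, move to $x+\delta v$ and reset $\xi$. There are at most $4\Delta/(\delta\varepsilon)$ such moves.

If not, $t\mapsto f(x+tv)$ has mean slope greater than $-\varepsilon/4$ on $I_0=[0,\delta]$. Query the midpoint of $I_i$, and stop the search if the slope there is at least $-\varepsilon/2$. Otherwise let $I_{i+1}$ be a half of $I_i$ with the larger mean slope.

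Put $s=\lceil\log_2(16M/\varepsilon)\rceil$. Some point of $I_i\setminus I_{i+s}$ has slope at least $-3\varepsilon/8$. If there were none, the mean slope on $I_i$ would be at most $-3\varepsilon/8+2^{1-s}M\le-\varepsilon/4$. Each discarded closed half also contains a queried point of slope below $-\varepsilon/2$.

So $ns$ unsuccessful queries produce $n$ nonoverlapping intervals on which the slope oscillates by at least $\varepsilon/8$. By (1.3) and Corollary 2.3(ii),
$$n\le C\varepsilon^{-p}\log^{p(d-2)}(1/\varepsilon).$$

The search therefore ends with some $\xi'\in\partial_\delta f(x)$ satisfying $\langle\xi',\xi\rangle\le\|\xi\|^2/2$. Replace $\xi$ by $(1-\alpha)\xi+\alpha\xi'$, where $\alpha=\|\xi\|^2/(8M^2)$. Its squared norm decreases by at least $\|\xi\|^4/(16M^2)$, so $\|\xi\|^{-2}$ increases by at least $1/(16M^2)$. Hence at most $16M^2/\varepsilon^2+1$ searches take place at each point $x$. Multiplying the bounds proves the theorem. $\square$
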